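# Learning Linear Dynamical Systems without Paying for the Hidden Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the first $T$ Markov parameters of a partially observed linear system can be estimated from one trajectory of length $N$ at rate $N^{-1/2}$ whenever the dynamics are a contraction in some coordinates. Neither the error bound nor the required trajectory length depends on the state dimension or on the spectrum. The result covers all diagonalizable marginally stable systems, as well as undamped infinite-dimensional ones, and the noise may be adversarial.

The guarantee of Simchowitz, Boczar and Recht for this problem grows as $2^d$ in the *phase rank* $d$. We determine the true dependence. For scalar systems with Jordan blocks of fixed size $k$, the minimax error for large $N$ is of order $d^{k-1}T^k/\sqrt N$ under stochastic noise and $d^{k-1}T^{k+1/2}/\sqrt N$ under adversarial noise. With no stability assumption, we prove that the parametric rate is locally attainable exactly when the transfer function is of bounded type. The upper bounds rest on an oracle inequality for prefiltering on the entire past, in which the length of the filter does not appear.

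## 1 Introduction

An undamped system never forgets its inputs. When it is probed with random signals, its output grows, and the effect of recent inputs is buried under the accumulated response to earlier ones. Ordinary least squares is then inconsistent.

Simchowitz, Boczar and Recht (2019), henceforth SBR, restored consistency by subtracting a learned prediction from each output before regressing on the inputs. They asked what governs the difficulty of learning if the stability gap does not. Their main proposal was the *phase rank* $d$, which counts the phases of the eigenvalues near the unit circle. Their error bound grows as $2^d$, and their filter must have length at least $d$. A vibrating structure, however, typically has as many phases as modes. Later work obtained polynomial bounds for well-observable systems (Bakshi et al., 2023), but these also grow with the state dimension.

Some dependence on the number of modes may seem unavoidable, because each undamped mode must be cancelled and each cancellation uses a parameter of the filter. We show that it can be avoided. The modes share a fixed total amplitude, so a filter of *bounded norm* suppresses all of them, although it may be as long as the trajectory. Moreover, a filter of bounded norm can be learned online at a cost unrelated to its length. The number of modes matters only in the presence of nontrivial Jordan blocks, and there we find the exact exponent.

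### 1.1 Problem Statement

We work in the model of SBR. For $t=0,\dots,N-1$,
$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_vv_t. \tag{1.1}
$$
The learner sees $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\in\mathbb R^{d_w}$ and $v_t\in\mathbb R^{d_v}$ are hidden, as is the state. The state lies in a Hilbert space of any dimension, and all operators are bounded. Unless stated otherwise, $x_0$ is deterministic and unknown.

Let $(\mathcal F_t)$ be a filtration with $\mathcal F_t=\mathcal F_{-1}$ for $t<0$. The input $u_t\sim\mathcal N(0,I_p)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The noises $w_t,v_t$ are $\mathcal F_{t-T}$-measurable, so an adversary may react to the inputs after $T$ steps. The target is
$$
G_\star=[\,D\mid CB\mid CAB\mid\dots\mid CA^{T-2}B\,]\in\mathbb R^{m\times Tp}.
$$
Let $\bar u_t$ stack $u_t,\dots,u_{t-T+1}$. For $t\ge T-1$, unrolling (1.1) gives the semi-parametric model
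$$
y_t=G_\star\bar u_t+n_t,\qquad n_t\text{ is }\mathcal F_{t-T}\text{-measurable}. \tag{1.2}
$$

We write $\lesssim$ for inequality up to a universal constant, $\rho(A)$ for the spectral radius, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. Signals vanish at negative times. We identify a signal with its power series $y(z)=\sum_ty_tz^t$, write $\|y\|$ for its $\ell_2$ norm, and set $\|y\|_a^2=\sum_{t<a}\|y_t\|^2$. Finally, $\langle g\rangle$ is the mean of $g(\theta)$ over $[0,2\pi]$.

### 1.2 Full-History Prefiltered Least Squares (FH-LS)

Put $\tau=2T$. A filter is a real sequence $\phi=(\phi_1,\phi_2,\dots)$, acting by $(\phi\star y)_t=\sum_{i\ge1}\phi_iy_{t-i\tau}$. We place no limit on its length. For $a\le N$ and $\mu>0$, define
$$
V_a(\mu)=\min_\phi\ \|y-\phi\star y\|_a^2+\mu^2\|\phi\|^2. \tag{1.3}
$$
Let $\mu_a$ be the unique positive solution of $V_a(\mu)=\mu^2$, and let $\phi^{(a)}$ be the corresponding minimizer. If $\|y\|_a=0$, set $\mu_a=0$ and $\phi^{(a)}=0$. For $a=-T,0,T,2T,\dots$, compute
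$$
e_t=y_t-(\phi^{(a)}\star y)_t,\qquad a+T\le t<\min\{a+2T,N\},
$$
and return
$$
\widehat G\in\arg\min_G\sum_{t=T-1}^{N-1}\|e_t-G\bar u_t\|^2. \tag{1.4}
$$
There are no tuning parameters. Each filter is found by ridge regression in at most $N/\tau$ variables, together with a monotone scalar search. Our benchmark is
$$
\mathsf{Opt}:=\mu_N=\min_{\|\phi\|<1}\frac{\|y-\phi\star y\|_N}{\sqrt{1-\|\phi\|^2}}. \tag{1.5}
$$

**Theorem 1.1 (Dimension-Free Learning, Informal).** *For every output sequence, $\|e\|_N\le2\,\mathsf{Opt}$. Suppose that $\|A\|\le1$, and that $B,B_w,C,D,D_v$, the vector $x_0/\sqrt N$, and $m,p,d_w,d_v$ are bounded by constants. Then for $N\gtrsim T^2$, with probability $0.99$,*
$$
\|\widehat G-G_\star\|_F\lesssim
\begin{cases}T/\sqrt N&\text{under stochastic noise},\\ T^{3/2}/\sqrt N&\text{under adversarial noise}.\end{cases}
$$
*Both rates are optimal, already for four-dimensional systems.*

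In particular, the system may have far more undamped modes than there are samples.

### 1.3 Organization

Section 2 states the upper and lower bounds. Section 3 presents the oracle inequality. Section 4 explains how $\mathsf{Opt}$ is controlled, and Section 5 discusses earlier work. The Appendix contains complete proofs.

## 2 Rates for Learning LTI Systems

**Definition 2.1 (Noise Models).** In the *stochastic model*, the vector $g$ that concatenates all $w_t$ and $v_t$ is independent of the inputs, and $\mathbb Ee^{a^\top g}\le e^{\|a\|^2/2}$ for all vectors $a$. In the *adversarial model*, $\|w\|_N^2\le Nd_w$ and $\|v\|_N^2\le Nd_v$ almost surely.

The adversarial model bounds only the total energy, so it includes the pointwise bounded noise of SBR.

Suppose $\rho(A)\le1$. We collect the responses to the input, the noises and the initial state in one matrix function, analytic for $|z|<1$:
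$$
\mathsf H(z)=\big[\,D+zC(I-zA)^{-1}B\ \big|\ zC(I-zA)^{-1}B_w\ \big|\ D_v\ \big|\ N^{-1/2}C(I-zA)^{-1}x_0\,\big].
$$

**Definition 2.2 (Szegő Gain).** Let $r=2^{-1/N}$. The *folded spectrum* of a matrix function $H$ is
$$S_H(\theta)=\sum_{\omega^\tau=1}\|H(r\omega e^{i\theta})\|_F^2.$$
The *Szegő gain* of the system is
$$
\gamma=\inf\big\{s>0:\ \langle\log(1+S_{\mathsf H}/s^2)\rangle\le1/10\big\}.
$$

Unlike the $\mathcal H_2$ and $\mathcal H_\infty$ norms, $\gamma$ charges only logarithmically for the height of a resonance.

Fix $\delta\in(0,1/2)$, and let $N_{\min}=cT(Tp+\log\frac1\delta)$ for a sufficiently large universal constant $c$.

**Theorem 2.1.** *Suppose $\rho(A)\le1$ and $N\ge N_{\min}$. Set $\sigma^2=\log\frac1\delta$ in the stochastic model and $\sigma^2=T(p+d_w+d_v)$ in the adversarial model. With probability at least $1-\delta$,*
$$
\|\widehat G-G_\star\|_F\lesssim\gamma\,\sigma\sqrt{\frac{p+\log(1/\delta)}N}.
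$$

### 2.1 Learning without the phase rank

We measure the magnitude of a realization by
$$
M=\|C\|_F\|\mathbf B\|_F+\|[D\mid D_v]\|_F,\qquad\text{where }\mathbf B=[\,B\mid B_w\mid N^{-1/2}x_0\,].
$$
Since $\gamma$ does not depend on the state coordinates, $M$ may be computed in any coordinates, real or complex. In Jordan coordinates with $x_0=0$, we have $M\le\sqrt{m(p+d_w)}\,\overline M$, where $\overline M$ is the magnitude parameter of SBR.

**Definition 2.3 (Phase Rank; SBR).** Let $\alpha\ge1$. A matrix $A$ has $(\alpha,T)$-phase rank at most $d$ if there are $\nu_1,\dots,\nu_d$ in the closed unit disk with the following property. For each Jordan block, of size $k'$ say, whose eigenvalue satisfies $|\lambda|\ge1-\frac1{(1+\alpha)T}$, at least $k'$ indices $j$ admit a $\tilde\nu$ with $\tilde\nu^T=\nu_j^T$ and $|\lambda-\tilde\nu|\le\alpha(1-|\lambda|)$.

Our main result is the following theorem, read together with Theorem 2.1.

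**Theorem 2.2 (Bounds on the Szegő Gain).** *In each case, compute $M$ in coordinates where the hypothesis holds.*

*(a) If $\|A\|\le1$, then $\gamma\lesssim MT$.*

*(b) If $\sup_{t\ge0}\|A^t\|\le\kappa$, then $\gamma\lesssim\kappa^2MT\log(2N)$.*

*(c) If $A$ is a Jordan matrix with $\rho(A)\le1$, blocks of size at most $k$, and $(\alpha,T)$-phase rank at most $d$, then*
$$
\gamma\lesssim M\,\big(320\,k(1+\alpha)T\big)^k\,(d+1)^{k-1}.
$$

Part (a) removes the phase rank for every diagonalizable marginally stable system. Part (b) also removes the conditioning of the eigenbasis, at the price of a logarithm. Part (c) replaces the factor $2^d$ of SBR by a polynomial. The phase rank never exceeds the state dimension, so for fixed $k$ the bound is polynomial for every spectrum.

The exponents of $d$ and $T$ are exact. Call a system *scalar* if $m=p=d_w=d_v=1$.

**Theorem 2.3 (Lower Bounds).** *Consider scalar systems with $\rho(A)\le1$, Jordan blocks of size at most $k$, and $M\le1$ in Jordan coordinates.*

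*(a) For each $k\ge1$ there are $c_k,T_k>0$ such that the following holds for $d\ge k(k+2)$, $T\ge T_k$ and $N\ge N_0(k,d,T)$. For every estimator, there is such a system with $x_0=0$ and $(1,T)$-phase rank at most $d$, and an admissible noise process, for which with probability at least $1/3$,*
$$
\|\widehat G-G_\star\|_F\ge\frac{c_k\,d^{k-1}}{\sqrt N}\cdot
\begin{cases}T^k&\text{in the stochastic model},\\ T^{k+1/2}&\text{in the adversarial model}.\end{cases}
$$
*Its state dimension is at most $d+k$.*

*(b) Let $k=2$, leave $d$ unrestricted, and allow $x_0\ne0$. For every $N$ and every estimator, some such system forces error at least $1/60$ with probability at least $1/3$ in the stochastic model.*

Thus dimension-free learning is possible for $k=1$ and impossible for $k\ge2$.

Our bounds are polynomial in the visible dimensions $m,p,d_w,d_v$. We do not claim that this dependence is optimal, and it can be worse than in the operator-norm bounds of SBR. The results concern $G_\star$. Recovering $A$ from $G_\star$ by the Ho–Kalman algorithm still depends on the order and conditioning of the system (Oymak and Ozay, 2019).

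### 2.2 Learning without stability

We now let $A$ be any bounded operator and ask when the rate $N^{-1/2}$ is attainable at all. Consider a scalar system with $D_v=1$ and i.i.d. standard Gaussian noises, independent of the inputs. Let $F(z)=\sum_{t\ge1}CA^{t-1}B_wz^t$. This series is of *bounded type* if $\chi F\in\mathcal H_\infty$ for some nonzero $\chi\in\mathcal H_\infty$. Here $\mathcal H_\infty$ denotes the bounded analytic functions on the unit disk.

As is usual in semi-parametric statistics, we ask for accuracy under local perturbations. A *local experiment* consists of an integer $s\ge0$, a vector $B'\in\operatorname{span}\{A^jB_w:j\ge0\}$, and a scalar $D'$. The initial state is the result of $s$ unrecorded steps of process noise, started from zero. The pair $(B,D)$ equals either $(B_w,0)$ or $(B_w,0)+N^{-1/2}(B',D')$.

**Theorem 2.4 (Characterization).**

*(a) If $F$ is of bounded type, there is a finite $K=K(F,T)$ with the following property. In every local experiment, for all large $N$ and under both hypotheses, FH-LS run with the fixed choice $\mu_a=\sqrt N$ has error at most $K/\sqrt N$ with probability at least $0.9$.*

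*(b) If $F$ is not of bounded type, then for every $K>0$ there is a local experiment with the following property. For every $N$, every estimator has error exceeding $K/\sqrt N$ with probability at least $1/3$ under one of the two hypotheses.*

Rational functions are of bounded type wherever their poles lie, so instability is not the obstruction.

The theorem also shows that the logarithm in Theorem 2.2(b) cannot be replaced by a constant. Let $Z$ be the shift on $\ell_2$, let $P$ project onto the coordinates $3^j$, and let $\mathbf e_0$ be the initial basis vector. The operator $A=\left[\begin{smallmatrix}Z^*&P\\0&Z\end{smallmatrix}\right]$ is power bounded (Foguel, 1964; Halmos, 1964). Taking $B_w=(0,\mathbf e_0)$ and $C=(\mathbf e_0,0)^\top$ gives $F=\sum_jz^{2\cdot3^j+2}$. By the Hardy–Littlewood high-indices theorem, this series has no finite radial limits. Functions of bounded type have them almost everywhere, so part (b) applies.

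## 3 Oracle Inequality for Full-History Prefiltering

The usual analysis of online least squares controls leverage through a log-determinant, which is bounded in proportion to the number of features. Here that number is proportional to $N$. We use instead the fact that the features are shifts of the signal being predicted. A filter that predicts the signal also expresses each new feature vector in terms of old ones, so the training loss itself bounds the leverage.

**Lemma 3.1 (Self-Bounding).** *Let $a<N$ and $a'=\min\{a+\tau,N\}$, and let $\phi$ attain $V_a(\mu)$. For every sequence $y$,*
$$
\sum_{a\le t<a'}\|y_t-(\phi\star y)_t\|^2\le\Big(1+\frac{V_a(\mu)}{\mu^2}\Big)\big(V_{a'}(\mu)-V_a(\mu)\big).
$$

The rule $V_a(\mu_a)=\mu_a^2$ makes the first factor equal to $2$, and the second factor telescopes.

### 3.1 Statement of the Oracle Inequality

**Theorem 3.2 (FH-LS Oracle Inequality).**

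*(a) For every sequence $y$, we have $\|e\|_N\le2\,\mathsf{Opt}$. If a fixed $\mu$ is used in place of every $\mu_a$, then*
$$\|e\|_N^2\le2\big(1+V_N(\mu)/\mu^2\big)V_N(\mu).$$

*(b) Assume that $y$ is adapted and satisfies (1.2), and that $N\ge N_{\min}$. Fix $R>0$. For either version of the estimator, with probability at least $1-\delta$, either $\|e\|_N>R$ or*
$$
\|\widehat G-G_\star\|_F\lesssim\Big(\frac R{\sqrt N}+\|G_\star\|_F\Big)\sqrt{\frac{T(p+\log(1/\delta))}N}.
$$

**Proof Sketch:** Part (a) sums Lemma 3.1 over windows. For part (b), the filter used at time $t$ was fitted before $\bar u_t$ was drawn. The regression error is therefore controlled by a single martingale, and no union bound over filters is needed. Appendix C gives the details.

The oracle inequality of SBR carries the square root of the filter length as a factor. It gives no convergence for filters as long as ours.

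## 4 Proof Sketch for Bounding $\mathsf{Opt}$

We obtain a good filter by spectral factorization, rather than by placing a zero at each eigenvalue. The following is a finite-horizon, regularized form of the Szegő–Kolmogorov prediction formula.

**Proposition 4.1.** *Let $y(z)$ have real vector coefficients and converge for $|z|<1$. If $\langle\log(1+S_y/(\tau\mu^2))\rangle\le1/5$, then $V_N(\mu)\le\mu^2$, and hence $\mathsf{Opt}\le\mu$.*

The filter is built from the realized output, so no stochastic structure is required. The logarithm then separates the system from its driving signals, by the inequality $\log(1+xy)\le\log(1+x)+y$ for $x,y\ge0$. This yields Theorem 2.1.

It remains to bound logarithmic integrals of the transfer function. Two lemmas do this.

**Lemma 4.2 (Contractions).** *If $\|A\|\le1$ and $Q(z)=C(I-zA)^{-1}\mathbf B$, then for all $\varepsilon>0$,*
$$
\big\langle\log\big(1+\varepsilon^2\|Q(re^{i\theta})\|_F^2\big)\big\rangle\le4\varepsilon\|C\|_F\|\mathbf B\|_F.
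$$

**Lemma 4.3 (Multiple Poles).** *If $k\ge2$, $|a_j|\le1$ and $\beta_j\ge0$, then*
$$
\Big\langle\log\Big(1+\sum_{j=1}^\ell\frac{\beta_j}{|1-a_je^{i\theta}|^k}\Big)\Big\rangle\le2k\,\ell^{1-1/k}\Big(\sum_j\beta_j\Big)^{1/k}.
$$

The exponents have a simple explanation. A pole of order $k$ and weight $\beta$ creates a resonance of width about $\beta^{1/k}$. For simple poles, the total width depends only on the total weight, however it is divided among the modes. For $k\ge2$, dividing the weight among $d$ poles increases the total width by a factor $d^{1-1/k}$. This produces the factor $d^{k-1}$.

## 5 Related Work

The closest work is SBR. From it we take the semi-parametric model, the two-stage design, the use of scalar filters on subsampled outputs, and the phase rank, which in turn descends from Hazan et al. (2018). Oymak and Ozay (2019) and Lee (2022) treat strictly stable systems, and Lee points out that low phase rank should not be expected generically. Bakshi et al. (2023) give guarantees polynomial in the state dimension for marginally stable systems with independent noise and well-conditioned observability and controllability matrices. Their matrix-valued filters, like those in the strong observability bounds of SBR, can do better than ours for multi-output systems with long Jordan blocks. Al-Tawaha et al. (2026) study unstable systems in closed loop. We know of no earlier single-trajectory identification bound that is free of the state dimension for arbitrary spectra on the unit circle.

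Dimension-free guarantees are known for *prediction* under spectral restrictions. Hazan et al. (2017) assume symmetric dynamics. Marsden and Hazan (2025, 2026) allow complex spectra, and their later result covers noiseless systems whose spectrum avoids a wedge. Ran-Milo et al. (2026) pay for the number of unstable or slowly decaying complex modes. As Marsden and Hazan (2026) explain, some restriction is needed for prediction, because cyclic permutations force cumulative error linear in the dimension. Theorem 2.2(a) covers these systems. There is no conflict, since identification needs the average prediction error to be bounded but does not need it to vanish.

Online least squares for marginally stable systems was analyzed by Ghai et al. (2020) and Tsiamis and Pappas (2020). Lemma 3.1 combines a block form of the ridge identity of Zhdanov and Kalnishkan (2013) with shift structure. That structure also links leverage to prediction error in fast recursive least squares (Cioffi and Kailath, 1984). Fitting the filter only to past data is a sequential form of sample splitting (Chernozhukov et al., 2018). Our martingale bound is of the self-normalized kind used by Abbasi-Yadkori et al. (2011).

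The analytic tools are classical. The determinant argument for Lemma 4.2 comes from trace-class scattering theory (see Yafaev, 1992). The derivative estimate behind Theorem 2.2(b) follows Peller (1982). The poles in our lower bound are the atoms of a Clark measure (Clark, 1972). See Duren (1970) for Hardy spaces and functions of bounded type.

# Appendix

**Preface.** Part I proves Theorems 2.3 and 2.4. Part II proves the oracle inequality. Part III proves the results of Section 4 and Theorems 2.1 and 2.2. Parts II and III do not use Part I.

# Part I. Lower Bounds and the Characterization

We use Le Cam's two-point method. Suppose that, given $u$, the outputs under two hypotheses are the same function of a standard Gaussian vector and of its shift by $\mathbf m(u)$, respectively. Then the KL divergence between the two laws of $(u,y)$ is at most $\frac12\mathbb E\|\mathbf m(u)\|^2$. By Pinsker's inequality, a divergence of at most $0.02$ gives total variation at most $0.1$.

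If the total variation is at most $1/3$ and the two values of $G_\star$ are $2x$ apart, then every estimator has error at least $x$ with probability at least $1/3$ under one hypothesis.

## A Proof of Theorem 2.3

### A.1 Part (a)

Let $\ell=\lfloor d/k\rfloor\ge k+2$. Let $\eta=K/T$, where $K=K(k)\ge1$ is chosen in Step 2, and assume $T\ge T_k:=2K$. Put
$$
\lambda=1-\eta,\qquad b(z)=\frac{z-\lambda}{1-\lambda z},\qquad q(z)=\frac{\sqrt{1-\lambda^2}}{1-\lambda z}.
$$
Then $\|q\|=1$, and $b$ is an automorphism of the disk. The solutions $\zeta_1,\dots,\zeta_\ell$ of $b^\ell=1$ are distinct, lie on the unit circle, and form a set closed under conjugation. Define
$$
F_0(z)=\frac1\ell\sum_{j=1}^\ell\frac1{(z-\zeta_j)^k}-\frac1{(z-1/\lambda)^k},\qquad h_0=\frac{F_0}{b^{\ell-k}}.
$$

**Lemma A.1.** *The rational function $h_0$ has no poles in $|z|<1$. For a constant $C_k$ depending only on $k$,*
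$$
|h_0(\lambda)|=\binom{\ell-1}{k-1}(1-\lambda^2)^{-k},\qquad|h_0(z)|\le\frac{C_k\,\ell^{k-1}}{(1-|z|)^k}\quad(|z|<1).
$$

*Proof.* The function $1-b^\ell$ is a constant multiple of $\prod_j(z-\zeta_j)/(z-1/\lambda)^\ell$. Hence
$$
F_0=\frac{(-1)^{k-1}}{(k-1)!\,\ell}\,\frac{\mathrm d^k}{\mathrm dz^k}\log(1-b^\ell).
$$
Near $\lambda$, we have $\log(1-b^\ell)=-(z-\lambda)^\ell(1-\lambda^2)^{-\ell}(1+O(z-\lambda))$. Differentiating $k$ times shows that $F_0$ vanishes to order $\ell-k$ at $\lambda$, and gives the value of $|h_0(\lambda)|$.

If $k=1$, then $h_0=-b'/(1-b^\ell)$. Therefore $|h_0|\le2|b'|/(1-|b|^2)=2/(1-|z|^2)$.

Let $k\ge2$. On the unit circle $|h_0|=|F_0|$, and the Poisson kernel at $z$ is at most $2/(1-|z|)$. The Poisson–Jensen formula and Lemma 4.3 give, for every $s>0$,
$$
\log\frac{|h_0(z)|}s\le\frac2{1-|z|}\Big\langle\log\Big(1+\frac{|F_0(e^{i\theta})|}s\Big)\Big\rangle\le\frac{4k(\ell+1)^{1-1/k}(2/s)^{1/k}}{1-|z|}.
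$$
The choice $s=2(\ell+1)^{k-1}(1-|z|)^{-k}$ makes the right side equal to $4k$. ∎

**Step 1: Two systems.** Let $J_a$ be the Jordan block of size $k$ with eigenvalue $a$, where $0<|a|\le1$. The first row of $(I-zJ_a)^{-1}$ has entries $z^j/(1-az)^{j+1}$ for $0\le j<k$. Also,
$$
\frac1{(z-1/a)^k}=(-a)^k\sum_{j<k}\binom{k-1}ja^j\frac{z^j}{(1-az)^{j+1}},
$$
and the vector of coefficients in this expansion has norm at most $2^{k-1}$.

Let $A$ have one such block at each $1/\zeta_j$ and one at $\lambda$. Let $C$ read the first coordinate of each block, with weight $\ell^{-1/2}$ on the first $\ell$ blocks and weight $1$ on the last. Put $c_0=2^{-k-2}$. The expansion gives a vector $B_w$ with $\|C\|\|B_w\|\le2^kc_0=1/4$ and
$$
F(z):=zC(I-zA)^{-1}B_w=c_0zF_0(z).
$$
By conjugation symmetry, this is a real system written in Jordan coordinates. Since $\lambda<1-1/(2T)$, its $(1,T)$-phase rank is at most $k\ell\le d$. Its dimension is $k(\ell+1)\le d+k$. Take $D=0$, $D_v=1/4$ and $x_0=0$.

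Let $g=1$ in the stochastic model and $g=q$ in the adversarial model. Put $h=c_0zh_0$ and $\Delta=hgq$. The rational function $\Delta/z$ vanishes at infinity, and its poles lie among the $\zeta_j$ and $1/\lambda$. They have order at most $k$, where at $1/\lambda$ we use $\ell-k\ge2$. By partial fractions, $\Delta=zC(I-zA)^{-1}B'$ for a conjugation-symmetric vector $B'$.

The two hypotheses are $B=0$ and $B=\varepsilon B'$, where $\varepsilon=1/(100\sqrt N)$. Both have $M\le1$ for large $N$.

**Step 2: Separation.** Let $\Gamma=\ell^{k-1}\eta^{-k}$ in the stochastic model and $\Gamma=\ell^{k-1}\eta^{-k-1/2}$ in the adversarial model. Set $\lambda'=1-\eta/2$. We have $\binom{\ell-1}{k-1}\ge(\ell/k)^{k-1}$, $q(\lambda)\ge(2\eta)^{-1/2}$ and $\|q\|_\infty\le(2/\eta)^{1/2}$. Lemma A.1 therefore gives $c_1,c_2>0$, depending on $k$ but not on $K$, such that
$$
|\Delta(\lambda)|\ge c_1\Gamma\eta^{-1/2},\qquad\Big(\sum_t\Delta_t^2\lambda'^{\,2t}\Big)^{1/2}\le\max_{|z|=\lambda'}|h(z)g(z)|\le c_2\Gamma.
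$$
The second bound uses Parseval's identity and $\|q\|=1$. Since $\lambda/\lambda'\le1-\eta/2$, Cauchy–Schwarz gives
$$
\Big|\sum_{t\ge T}\Delta_t\lambda^t\Big|\le c_2\Gamma e^{-K/2}(2/\eta)^{1/2},\qquad\Big|\sum_{t<T}\Delta_t\lambda^t\Big|\le\|\Delta\|_T\,\eta^{-1/2}.
$$
Choose $K$ so that $\sqrt2c_2e^{-K/2}\le c_1/2$. Then $\|\Delta\|_T\ge c_1\Gamma/2$. The two values of $G_\star$ are $\varepsilon\|\Delta\|_T$ apart, which is of the claimed order.

**Step 3: Indistinguishability.** Let $\xi,\xi'$ be standard Gaussian sequences, independent of each other and of $u$. Take $w=g\xi/10$ and $v=\xi'/10$. The outputs are the first $N$ coefficients of $Fg\xi/10+\xi'/40$, with $\varepsilon\Delta u$ added under the second hypothesis.

Multiplication by $b^{\ell-k}$ is an isometry of $\mathcal H_2$, and its range has codimension $\ell-k$. Decompose
$$qu=u'+b^{\ell-k}u'',$$
with $u'$ orthogonal to this range. Then $\mathbb E\|u''\|^2\le\mathbb E\|qu\|^2=N$. The map $u\mapsto u'$ has rank at most $\ell$ and norm at most $\|q\|_\infty$, so $\mathbb E\|u'\|^2\le\ell\|q\|_\infty^2$.

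By Hermite interpolation, there is a real polynomial $\pi$ such that $1-b^{\ell-k}\pi$ vanishes to order $k$ at each $\zeta_j$. Then $\psi=hg(1-b^{\ell-k}\pi)$ is rational with no poles in the closed disk. Since $F=hb^{\ell-k}$,
$$
\Delta u=Fg\,(u''+\pi u')+\psi u'.
$$
The second hypothesis therefore amounts to shifting $\xi$ by $10\varepsilon(u''+\pi u')$ and $\xi'$ by $40\varepsilon\psi u'$. The divergence is at most $\varepsilon^2(100N+C')$, where $C'$ does not depend on $N$. This is at most $0.02$ for large $N$.

In the stochastic model this noise is admissible. In the adversarial model, Markov's inequality shows that it violates an energy constraint with probability at most $0.02$. Replace it by zero on that event. The total variation between the hypotheses is then at most $0.14$, which completes the proof. ∎

### A.2 Part (b)

Let $P$ be the cyclic shift on $\mathbb R^N$, and let $\mathbf e_i$ denote standard basis vectors. Take
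$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix}\otimes P,\qquad C=\mathbf e_1^\top\otimes\mathbf e_1^\top,\qquad x_0=\tfrac14\,\mathbf e_2\otimes\xi,\qquad\xi\sim\mathcal N(0,I_N).
$$
The matrix $A$ is unitarily equivalent to a Jordan matrix with blocks of size two. Take $B=B_w=0$, $D_v=1/4$, standard Gaussian $v$, and $D\in\{0,1/30\}$.

After relabelling the coordinates of $\xi$, the output is $y_t=Du_t+(t\xi_t+v_t)/4$. The divergence is at most $\frac8{900}\sum_{t\ge0}(1+t^2)^{-1}<0.02$.

The event $\|\xi\|^2\le8N$ has probability at least $0.99$ and implies $M\le1$. After conditioning on it, the total variation is at most $0.12$. The two-point bound holds on average over $\xi$, and hence for some fixed $\xi$ in this event. ∎

## B Proof of Theorem 2.4

**Part (a).** Let $\chi$ and $\chi F$ be bounded, with $\chi\ne0$. Dividing by a monomial, we may assume $\chi(0)=1$. Multiplying by $\overline{\chi(\bar z)}$, we may assume that $\chi$ has real coefficients. Then
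$$
f(z)=\prod_{\omega^\tau=1}\chi(\omega z)=1-\sum_{i\ge1}\phi_iz^{i\tau}
$$
defines a real filter, and both $f$ and $fF$ are bounded.

The series $F_j=C(I-zA)^{-1}A^jB_w$ is obtained from $F$ by subtracting a polynomial and dividing by $z^{j+1}$. So each $fF_j$ is bounded too. In a local experiment,
$$
y=F(u+w)+v+N^{-1/2}\Delta u+y^{\rm init}.
$$
Here $\Delta$ is a fixed finite combination of $1$ and the $zF_j$, and $y^{\rm init}$ is a Gaussian combination of $F_0,\dots,F_{s-1}$. Truncating $u,w,v$ at time $N$, we obtain
$$
\mathbb E\|fy\|^2\le K_1N+K_2,
$$
where $K_1$ depends only on $F$ and $T$, and $K_2$ does not depend on $N$.

Use $\phi$ in (1.3) and apply Markov's inequality. For large $N$, we get $V_N(\sqrt N)\le K_3N$ with probability at least $0.95$, where $K_3=K_3(F,T)$. On this event, Theorem 3.2(a) gives $\|e\|_N^2\le2(1+K_3)K_3N$. Also $\|G_\star\|_F\le\|F\|_T+1$ for large $N$. Theorem 3.2(b) with $\delta=0.05$ proves the claim.

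**Part (b).** Define
$$
\Sigma_s=\min\big\{\|f\|^2+\|fF\|_{s+1}^2:\ f(0)=1,\ \deg f\le s\big\}.
$$
Suppose that $(\Sigma_s)$ is bounded. A subsequence of minimizers converges coefficientwise to some $f$ with $f(0)=1$. By Fatou's lemma, $f$ and $fF$ lie in $\mathcal H_2$. Every $\mathcal H_2$ function is a quotient of two bounded analytic functions (Duren, 1970, Chapter 2), so $F$ is of bounded type. Under the hypothesis of (b), we conclude that $\sup_s\Sigma_s=\infty$.

Let $L$ be the lower triangular Toeplitz matrix of multiplication by $F$ modulo $z^{s+1}$. Let $\mathbf e$ be the last basis vector of $\mathbb R^{s+1}$. Reversing the coefficients of $f$ gives
$$
\Sigma_s=\min_{x^\top\mathbf e=1}x^\top(I+LL^\top)x=\frac1{\mathbf e^\top(I+LL^\top)^{-1}\mathbf e}.
$$
The minimum-norm solution of $a+Lb=\mathbf e$ therefore gives polynomials $a,b$ of degree at most $s$ with
$$
a+Fb=z^s\Delta,\qquad\Delta(0)=1,\qquad\|a\|^2+\|b\|^2=1/\Sigma_s.
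$$
For $j\ge1$ we have $\Delta_j=CA^{j-1}B_1$, where $B_1=\sum_{i\le s}b_iA^{s-i}B_w$. Take the local experiment with this $s$ and $(B',D')=3K(B_1,1)$. Write $\varepsilon=3K/\sqrt N$.

Let $\tilde w,\tilde v$ be the noise sequences, indexed from the start of the unrecorded period. Their contribution to $y_t$ is the coefficient of $z^{s+t}$ in $F\tilde w+\tilde v$. The second hypothesis adds to $y_t$ the coefficient of $z^{s+t}$ in $\varepsilon(Fbu+au)$. This amounts to shifting $\tilde w$ by $\varepsilon bu$ and $\tilde v$ by $\varepsilon au$.

The divergence is at most $\varepsilon^2N/(2\Sigma_s)=9K^2/(2\Sigma_s)$, which is below $0.02$ for a suitable $s$. The two values of $D$ differ by $3K/\sqrt N$, and the claim follows. ∎

# Part II. General Bound for Full-History Prefiltering

## C Proof of Theorem 3.2

We first check that the estimator is well defined. Suppose $\|y\|_a>0$. No filter changes the first nonzero sample of $y$, so the residual norm in (1.3) is bounded below by a positive constant. Hence $V_a(\mu)/\mu^2$ is continuous and strictly decreasing in $\mu$, from $\infty$ to $0$. Thus $\mu_a$ exists and is unique, and
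$$
\mu_a\le\mu\iff V_a(\mu)\le\mu^2. \tag{C.1}
$$
This gives (1.5). Since $V_a(\mu)$ is nondecreasing in $a$, so is $\mu_a$.

### C.1 Proof of Lemma 3.1

Write $\tilde y=y-\phi\star y$, $\Lambda=V_a(\mu)/\mu^2$ and $W=[a,a')$. Let $\|\cdot\|_W$ be the $\ell_2$ norm over $W$. For a filter $\psi$, put
$$
\mathcal Q(\psi)=\|\psi\star y\|_a^2+\mu^2\|\psi\|^2.
$$
Filters commute, so $\psi\star y=\phi\star(\psi\star y)+\psi\star\tilde y$. The windows $W-i\tau$, for $i\ge1$, are disjoint and lie before time $a$. The triangle inequality and two applications of Cauchy–Schwarz give
$$
\begin{aligned}
\|\psi\star y\|_W&\le\sum_i|\phi_i|\,\|\psi\star y\|_{W-i\tau}+\sum_i|\psi_i|\,\|\tilde y\|_{W-i\tau}\\
&\le\|\phi\|\,\|\psi\star y\|_a+\|\psi\|\,\|\tilde y\|_a\\
&\le\sqrt{\Lambda\,\mathcal Q(\psi)}.
\end{aligned}
$$

Now choose $\psi$ so that $\phi+\psi$ attains $V_{a'}(\mu)$. The objective defining $V_a(\mu)$ is quadratic with minimizer $\phi$, so its value at $\phi+\psi$ is $V_a(\mu)+\mathcal Q(\psi)$. Hence
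$$
V_{a'}(\mu)-V_a(\mu)=\mathcal Q(\psi)+\|\tilde y-\psi\star y\|_W^2.
$$
It follows that
$$
\|\tilde y\|_W\le\|\tilde y-\psi\star y\|_W+\sqrt{\Lambda\mathcal Q(\psi)}\le\sqrt{(1+\Lambda)\big(V_{a'}(\mu)-V_a(\mu)\big)}.\qquad∎
$$

### C.2 Part (a)

The filter $\phi^{(a)}$ is used only at times in $[a,a')$. If $\mu_a>0$, Lemma 3.1 bounds its contribution to $\|e\|_N^2$ by
$$
2\big(V_{a'}(\mu_a)-\mu_a^2\big)\le2\big(V_{a'}(\mu_{a'})-\mu_a^2\big)=2(\mu_{a'}^2-\mu_a^2).
$$
If $\mu_a=0$, every filter predicts zero before time $a'$. Then $\mu_{a'}=\|y\|_{a'}$, and the same bound holds.

These bounds telescope separately over $a\equiv0$ and $a\equiv T\pmod\tau$. The total is at most $4\mu_N^2$.

For fixed $\mu$, bound the first factor in Lemma 3.1 by $1+V_N(\mu)/\mu^2$ and telescope in the same way. ∎

### C.3 Part (b)

**Step 1: The design.** Let $U$ have rows $\bar u_t^\top$ for $T-1\le t<N$, and let $N'=N-T+1\ge2N/3$. For a unit vector $x\in\mathbb R^{Tp}$, write $Ux=L_xu$. The block Toeplitz matrix $L_x$ satisfies $\|L_x\|_F^2=N'$ and $\|L_x\|^2\le T$. The Hanson–Wright inequality gives, for a universal $c'>0$,
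$$
\mathbb P\big(\,|\|Ux\|^2-N'|>N'/8\,\big)\le2e^{-c'N'/T}.
$$
Take a union bound over a $1/4$-net of size at most $9^{Tp}$. For $N\ge N_{\min}$, with probability at least $1-\delta/2$, we get $\|U^\top U-N'I\|\le N'/4$, and so
$$
\tfrac N2I\preceq U^\top U\preceq2NI. \tag{C.2}
$$

**Step 2: The martingale.** Put $\tilde n_t=e_t-G_\star\bar u_t$ for $T-1\le t<N$, and $\tilde n_t=0$ otherwise. The prediction subtracted at time $t$ uses only outputs before time $t-T$. By (1.2), $\tilde n_t$ is therefore $\mathcal F_{t-T}$-measurable. The stacked vector $\beta_s=(\tilde n_s;\dots;\tilde n_{s+T-1})$ is then $\mathcal F_{s-1}$-measurable. Define
$$
Y_s=\sum_{0\le i<s}\beta_iu_i^\top,\qquad b_s=b_0+\sum_{0\le i<s}\|\beta_i\|^2,\qquad b_0=T\big(R+\sqrt{2N}\|G_\star\|_F\big)^2.
$$
Since $b_{s+1}-\|\beta_s\|^2=b_s$, a Gaussian integral gives
$$
\begin{aligned}
\mathbb E\Big[\exp\frac{\|Y_{s+1}\|_F^2}{2b_{s+1}}\,\Big|\,\mathcal F_{s-1}\Big]
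&=\Big(\frac{b_{s+1}}{b_s}\Big)^{p/2}\exp\Big(\frac{\|Y_s\|_F^2}{2b_{s+1}}+\frac{\|Y_s^\top\beta_s\|^2}{2b_sb_{s+1}}\Big)\\
&\le\Big(\frac{b_{s+1}}{b_s}\Big)^{p/2}\exp\frac{\|Y_s\|_F^2}{2b_s}.
\end{aligned}
$$
Thus $(b_0/b_s)^{p/2}\exp\big(\|Y_s\|_F^2/(2b_s)\big)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\|Y_N\|_F^2\le b_N\big(p\log(b_N/b_0)+2\log(2/\delta)\big). \tag{C.3}
$$

**Step 3: Conclusion.** Suppose that (C.2) and (C.3) hold and that $\|e\|_N\le R$. Then $\sum_s\|\beta_s\|^2=T\|\tilde n\|^2\le b_0$, so $b_N\le2b_0$. The normal equations give
$$
\widehat G-G_\star=\Big(\sum_t\tilde n_t\bar u_t^\top\Big)(U^\top U)^{-1}.
$$
The first factor has the same entries as $Y_N$, rearranged. Hence $\|\widehat G-G_\star\|_F\le2\|Y_N\|_F/N$, and (C.3) gives the claim. ∎

# Part III. Full-History Prefiltering for Linear Dynamical Systems

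## D Proof of Theorem 2.1

### D.1 Proof of Proposition 4.1

The function $\log(1+S_y/(\tau\mu^2))$ is smooth, even, and $2\pi/\tau$-periodic. Write its absolutely convergent Fourier series as $c_0+2\sum_{j\ge1}c_j\cos(j\tau\theta)$, where $c_0\le1/5$. Define
$$
f(z)=\exp\Big(-\sum_{j\ge1}c_jz^{j\tau}\Big)=1-\sum_{j\ge1}\psi_jz^{j\tau}.
$$
On the unit circle, $|f|^2\big(1+S_y/(\tau\mu^2)\big)=e^{c_0}$. We average this identity, using Parseval and the fact that $f(\omega z)=f(z)$ when $\omega^\tau=1$. The result is
$$
\mu^2\|\psi\|^2+\|f(z)y(rz)\|^2=\mu^2(e^{c_0}-1).
$$
Set $\phi_j=r^{-j\tau}\psi_j$ for $j\tau<N$, and $\phi_j=0$ otherwise. For $t<N$, the coefficient of $z^t$ in $f(z)y(rz)$ is $r^t(y-\phi\star y)_t$. Since $r^{-N}=2$,
$$
V_N(\mu)\le4\mu^2(e^{1/5}-1)\le\mu^2.
$$
The bound on $\mathsf{Opt}$ follows from (C.1). ∎

### D.2 Concluding the proof

If $\gamma=0$, then $y=0$ and $G_\star=0$, so assume $\gamma>0$. Extend the inputs and noises by zero after time $N-1$. Then $y(z)=\mathsf H(z)\xi(z)$, where $\xi(z)=(u(z);w(z);v(z);\sqrt N)$.

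Let $X=S_y/(\tau S_{\mathsf H})$, with $0/0=0$. For every $\mu>0$,
$$
\Big\langle\log\Big(1+\frac{S_y}{\tau\mu^2}\Big)\Big\rangle\le\Big\langle\log\Big(1+\frac{S_{\mathsf H}}{\gamma^2}\Big)\Big\rangle+\frac{\gamma^2\langle X\rangle}{\mu^2}\le\frac1{10}+\frac{\gamma^2\langle X\rangle}{\mu^2}.
$$
By Proposition 4.1, $\mathsf{Opt}^2\le10\gamma^2\langle X\rangle$. We claim that, with probability at least $1-\delta/2$,
$$
\langle X\rangle\lesssim N\sigma^2/T. \tag{D.1}
$$

*Adversarial noise.* We have $S_y\le S_{\mathsf H}S_\xi$. By Parseval,
$$\langle X\rangle\le\|u\|^2+\|w\|^2+\|v\|^2+N.$$
A chi-squared tail bound gives $\|u\|^2\lesssim Np$ with probability at least $1-\delta/2$. This proves (D.1).

*Stochastic noise.* Let $g$ concatenate all inputs and noises. Separating the last coordinate of $\xi$ gives
$$
S_y(\theta)\le2\|L_\theta g\|^2+2NS_{\mathsf H}(\theta),
$$
where $L_\theta$ is a deterministic real matrix with $\|L_\theta\|_F^2\le NS_{\mathsf H}(\theta)$. So $\mathcal Z=\langle\|L_\theta g\|^2/(NS_{\mathsf H})\rangle$ is a positive semidefinite quadratic form in $g$ with trace at most $1$.

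Subgaussianity gives $\mathbb Ee^{(a^\top g)^2/4}\le\sqrt2$ for unit vectors $a$. Diagonalizing the form and using convexity, we get $\mathbb Ee^{\mathcal Z/4}\le\sqrt2$. Since $\langle X\rangle\le(N/T)(1+\mathcal Z)$, Markov's inequality proves (D.1).

By (D.1) and Theorem 3.2(a), there is a deterministic $R\lesssim\gamma\sigma\sqrt{N/T}$ such that $\|e\|_N\le R$ with probability at least $1-\delta/2$.

It remains to bound $G_\star$. Apply Proposition 4.1 to the vectorized series $\mathsf H$ in place of $y$, with $\mu^2=\gamma^2/\tau$. No filter changes the first $\tau$ coefficients of $\mathsf H$, and these contain $G_\star$. Hence $\|G_\star\|_F^2\le\gamma^2/\tau$.

Substituting both bounds into Theorem 3.2(b), with confidence parameter $\delta/2$, proves the theorem. ∎

## E Proof of Theorem 2.2

### E.1 Proof of Lemma 4.2

We may assume that $C$ and $\mathbf B$ are nonzero. Rescale them reciprocally so that $\|C\|_F=\|\mathbf B\|_F$. On the complexified state space, put
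$$
W=[\,C^*\mid\mathbf B\,],\qquad\Phi(z)=W^*(I-zA)^{-1}W.
$$
This is a finite square matrix that contains $Q$ as a submatrix.

For $|z|<1$ and every state $x$, we have $\operatorname{Re}\,x^*(I-zA)x\ge0$. Hence $\Phi+\Phi^*\succeq0$, and so $(I+\varepsilon\Phi)^*(I+\varepsilon\Phi)\succeq I+\varepsilon^2\Phi^*\Phi$. Taking determinants,
$$
|\det(I+\varepsilon\Phi)|^2\ge1+\varepsilon^2\|\Phi\|_F^2\ge1+\varepsilon^2\|Q\|_F^2.
$$
In particular, $\det(I+\varepsilon\Phi)$ has no zeros in the disk, so the logarithm of its modulus is harmonic. The mean value property gives
$$
\big\langle\log(1+\varepsilon^2\|Q(re^{i\theta})\|_F^2)\big\rangle\le2\log\det(I+\varepsilon W^*W)\le2\varepsilon\|W\|_F^2=4\varepsilon\|C\|_F\|\mathbf B\|_F.\qquad∎
$$

### E.2 Proof of Lemma 4.3

For $0\le a\le1$ and $|\theta|\le\pi$, we have $|1-ae^{i\theta}|\ge\frac12|1-e^{i\theta}|\ge|\theta|/\pi$. After a rotation, a single term therefore has logarithmic mean at most
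$$
\int_0^\infty\log(1+\beta_jx^{-k})\,\mathrm dx=\frac{\pi\beta_j^{1/k}}{\sin(\pi/k)}\le2k\beta_j^{1/k}.
$$
Sum over $j$ using the subadditivity of $x\mapsto\log(1+x)$, and apply Hölder's inequality. ∎

### E.3 The three bounds

Let $Q(z)=C(I-zA)^{-1}\mathbf B$ and $\mathcal I(\varepsilon)=\langle\log(1+\varepsilon^2S_Q)\rangle$. Since $S_{\mathsf H}\le2\tau M^2+2S_Q$, subadditivity shows that
$$
\mathcal I(\varepsilon)\le1/20\quad\Longrightarrow\quad\gamma\le\max\{\sqrt{80T}\,M,\ \sqrt2/\varepsilon\}. \tag{E.1}
$$
Subadditivity over the roots of unity also gives
$$
\mathcal I(\varepsilon)\le\tau\big\langle\log(1+\varepsilon^2\|Q(re^{i\theta})\|_F^2)\big\rangle. \tag{E.2}
$$

**Part (a).** By (E.2) and Lemma 4.2, $\mathcal I(\varepsilon)\le8\varepsilon TM$. Take $1/\varepsilon=160\,TM$ in (E.1).

**Part (b).** We have $Q'(z)=C(I-zA)^{-1}\cdot A(I-zA)^{-1}\mathbf B$. Cauchy–Schwarz and Parseval give
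$$
\langle\|Q'(se^{i\theta})\|_F\rangle\le\frac{\kappa^2M}{1-s^2},\qquad0\le s<1.
$$
Integrate over $s\in[0,r]$ and use $1-r\ge1/(2N)$. This yields
$$\langle\|Q(re^{i\theta})\|_F\rangle\le M+\kappa^2M\log(2N).$$
Since $\log(1+x^2)\le2x$, inequality (E.2) gives $\mathcal I(\varepsilon)\lesssim\varepsilon\kappa^2MT\log(2N)$. Now apply (E.1).

**Part (c).** If $k=1$, then $A$ is a diagonal contraction and part (a) applies. Assume $k\ge2$, and let $z=re^{i\theta}$. A block $J$ with eigenvalue $\lambda$ satisfies
$$
\|(I-zJ)^{-1}\|\le\sum_{j=1}^k|1-\lambda z|^{-j}\le2^k|1-\lambda z|^{-k}. \tag{E.3}
$$
For $|a|\le1$, the geometric series and the orthogonality of characters give
$$
\sum_{\omega^\tau=1}\frac1{|1-a\omega z|^2}=\frac{\tau\sum_{j<\tau}|az|^{2j}}{|1-a^\tau z^\tau|^2}\le\frac{\tau^2}{|1-a^\tau z^\tau|^2}. \tag{E.4}
$$

Let $\nu_1,\dots,\nu_d$ be as in Definition 2.3, and put $\nu_0=0$. We claim that every block can be assigned an index $j\in\{0,\dots,d\}$ such that, for all $\theta$,
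$$
\sum_{\omega^\tau=1}\frac1{|1-\lambda\omega z|^2}\le\frac{(1+\alpha)^2\tau^2}{|1-\nu_j^\tau z^\tau|^2}. \tag{E.5}
$$

- If $|\lambda|<1-\frac1{(1+\alpha)T}$, then $1-|\lambda|^\tau\ge1-e^{-2/(1+\alpha)}\ge\frac1{1+\alpha}$. So (E.4) with $a=\lambda$ gives (E.5) with $j=0$.
- Otherwise, take $j$ and $\tilde\nu$ from Definition 2.3. Then
$$|1-\tilde\nu\omega z|\le|1-\lambda\omega z|+\alpha(1-|\lambda|)\le(1+\alpha)|1-\lambda\omega z|.$$
Since $\tilde\nu^\tau=\nu_j^\tau$, inequality (E.4) with $a=\tilde\nu$ gives (E.5).

Let $C_J$ and $\mathbf B_J$ be the parts of $C$ and $\mathbf B$ belonging to the block $J$. Let $m_j$ be the sum of $\|C_J\|_F\|\mathbf B_J\|_F$ over the blocks assigned to $j$. By Cauchy–Schwarz, $\sum_jm_j\le M$.

Combine (E.3) and (E.5) with Minkowski's inequality and the bound $\sum_\omega x_\omega^k\le(\sum_\omega x_\omega)^k$ for $x_\omega\ge0$. This gives
$$
\sqrt{S_Q(\theta)}\le K\sum_{j=0}^d\frac{m_j}{|1-(r\nu_j)^\tau e^{i\tau\theta}|^k},\qquad K=\big(4(1+\alpha)T\big)^k.
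$$
The substitution $\theta\mapsto\tau\theta$ preserves means. Using $\log(1+x^2)\le2\log(1+x)$ and Lemma 4.3, we obtain
$$
\mathcal I(\varepsilon)\le4k\,(d+1)^{1-1/k}(\varepsilon KM)^{1/k}.
$$
The choice $1/\varepsilon=(80k)^k(d+1)^{k-1}KM$ makes the right side equal to $1/20$. Now (E.1) completes the proof. ∎
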